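# Information Content and the Number of Surviving Neurons in the Ground States of a Hebb Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A sigmoid Hebb neuron with weight decay needs an input variance above a threshold $\theta$ in order to learn. We ask how many neurons keep nonzero weights when a sufficiently large pool of them is coupled by anti-Hebbian lateral connections. We answer this for the ground states, the stationary points of the averaged learning rule that have the lowest energy. The sigmoid is assumed odd and saturating, and the outputs are assumed to settle in a global minimum of their Hopfield energy. Let $R$ be the Gaussian rate–distortion function of the input covariance at water level $\theta$, in bits. As $\theta\to0$, the number of survivors is $R+O(\log R)$ for every bounded input with a bounded density, and for every Gaussian input of dimension at least four. For Gaussian inputs of dimension one, two and three it is asymptotic to $4\ln2$, $\frac{\pi^2}{4}\ln2$ and $\frac{16}{9}\ln2$ times $R$. For Gaussian inputs we also give a bound that is uniform in the dimension and the spectrum. The main step determines the exponential rate at which these inputs can be approximated by linear combinations of uncorrelated signs.

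## 1 Introduction

Hebb learning with a forgetting term determines both what a neuron learns and whether it learns at all. Peper and Noda [13] studied the rule

$$\dot w=x\,S(x^Tw)-cw, \tag{1}$$

where $x$ is the input, $w$ the weight vector, $c>0$, and $S$ a sigmoid that is steepest at the origin. The weights decay to zero unless the largest eigenvalue of the input covariance exceeds $\theta=c/S'(0)$. Peper and Noda took this eigenvalue as a measure of information. They ended by suggesting that such neurons, joined by lateral inhibition, could extract nonredundant features and regulate their own number. They left open what that number would be.

The corresponding question is understood for linear networks. In [12] the dimension of the output equals the number of eigenvalues above a threshold, however far above it they lie. Global convergence of a related linear network, with matched learning rates, is proven in [8]. Sigmoid networks with anti-Hebbian connections were simulated in [5], and are described in [14] as a game between feedforward and lateral weights. A hand-wired sigmoid network that outputs the binary digits of its input appears in [15]. We know of no earlier result that counts the neurons a nonlinear network retains.

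This paper shows that the count is governed by information in Shannon's sense. For covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, put

$$r_i=\max\{0,\tfrac12\log_2(\lambda_i/\theta)\},\qquad R=\sum_i r_i. \tag{2}$$

This is the number of bits per sample needed to describe a Gaussian input with mean square error at most $\theta$ in every principal direction [3].

We consider a pool of neurons whose outputs globally minimize their Hopfield energy, and count the number $N$ with nonzero weights in a ground state. If the pool is large enough and $\theta\to0$, then $N=R+O(\log R)$ for inputs with a bounded density and sufficiently light tails. There is thus one neuron per bit, although the outputs are real numbers and the learning rule makes no reference to bits. Gaussian inputs obey this law exactly when $n\ge4$, and we find the limit of $N/R$ in the other three dimensions. These are results about ground states. We do not prove that learning reaches one from an arbitrary initial state.

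The proof requires a new approximation theorem. Signed sums of random vectors are known to approximate bounded targets very accurately; see [7, 9] for one dimension and [1, 16] for several. Here we need the exact exponent, including the effect of the input's tails. Moreover, the signs, viewed as random variables driven by the input, must be exactly uncorrelated.

Section 2 defines the network. Section 3 relates its stationary points to codes made of uncorrelated signs, and section 4 constructs such codes. Section 5 counts the surviving neurons, and section 6 discusses the results.

## 2 The Hebb Network and its Input

The input $x\in\mathbb R^n$ has mean zero and a positive definite covariance matrix $\Sigma$. We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the Frobenius norm. The sigmoid satisfies the following conditions.

C1. $S$ is odd and continuously differentiable, with $S'>0$.

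C2. $S'$ is largest at $0$. We put $a=S'(0)$, so that $\theta=c/a$.

C3. $1-S(z)=O(z^{-1-\delta})$ as $z\to\infty$, for some $\delta>0$.

An example is $S(z)=\tanh(az)$. Let $\Phi(y)=\int_0^yS^{-1}(v)\,dv$, $\kappa=2a\Phi(1)$ and $\alpha=\delta/(1+\delta)$. For $0\le v<1$ the conditions give $v/a\le S^{-1}(v)\le C(1-v)^{\alpha-1}$, the first inequality being strict near $1$. Hence $1<\kappa<\infty$, and

$$a\,yS^{-1}(y)\ge y^2,\qquad 2a\Phi(y)\ge y^2,\qquad 2a\Phi(y)\ge\kappa-C(1-y^2)^\alpha. \tag{3}$$

Throughout, $C$ denotes a positive constant whose value may change from one occurrence to the next.

The network has $m$ neurons. Their weight vectors $w_i$ are the rows of a matrix $W$. The lateral weights, which may have either sign, form a symmetric matrix $V$ with zero diagonal. Given $x$, the output $y\in[-1,1]^m$ is a global minimizer of the Hopfield energy [6]

$$H(y)=\tfrac12y^TVy-y^TWx+\sum_i\Phi(y_i).$$

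Ties may be broken in any way, also at random. As $\Phi'$ is infinite at $\pm1$, minimizers are interior points and satisfy

$$y_i=S\Big(w_i^Tx-\sum_jv_{ij}y_j\Big). \tag{4}$$

This is the form of output proposed in [13]. We combine rule (1) with an anti-Hebbian rule, and average both over the input:

$$\dot w_i=\mathrm E[xy_i]-cw_i,\qquad \tau\dot v_{ij}=\mathrm E[y_iy_j]\quad(i\ne j). \tag{5}$$

Here $\tau>0$ is arbitrary. We call $y$ *uncorrelated* if $\mathrm E[y_iy_j]=0$ for $i\ne j$.

A *stationary point* consists of weights and a corresponding output for which the right-hand sides of (5) vanish. Neuron $i$ *survives* if $w_i\ne0$, and $N$ is the number of survivors. Rule (5) is gradient descent in $W$ and ascent in $V$ on the energy

$$J(W,V)=\tfrac c2\|W\|^2+\mathrm E\big[\min_yH(y)\big].$$

For $m=1$ this is the energy used in [13], up to a constant. We write $J(W)=\sup_VJ(W,V)$ for the energy once the lateral weights have adapted. A *ground state* is a stationary point of least energy.

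## 3 Stationary Points of the Learning Rule

The first lemma treats the lateral weights as Lagrange multipliers, an idea taken from [14].

**Lemma 1.** For every $W$,

$$J(W)=\min_y\Big\{\tfrac c2\|W\|^2-\mathrm E[y^TWx]+\sum_i\mathrm E\Phi(y_i)\Big\}, \tag{6}$$

where $y$ ranges over the uncorrelated random vectors in $[-1,1]^m$ that are jointly distributed with $x$. At a stationary point the output attains this minimum, and $J(W,V)=J(W)$. Ground states exist, and their energy is $\min_WJ(W)$.

*Proof:* The joint laws of $(x,y)$ with the given law of $x$ form a compact convex set. The expression in braces and the correlations $\mathrm E[y_iy_j]$ are continuous affine functions on it. So the minimum is attained. It is at least $J(W,V)$ for every $V$, because $\mathrm E[y^TVy]=0$ for uncorrelated $y$. At a stationary point, the output gives the braces the value $J(W,V)$, so equality holds there.

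Mixtures of the constant outputs $e_i\pm e_j$, where the $e_i$ are coordinate vectors, realize all sufficiently small off-diagonal correlations. The constraints therefore have Lagrange multipliers $V$, for which a constrained minimizer $y$ minimizes $\mathrm EH(y)$ without constraints. Then $y$ minimizes $H$ almost surely, and (6) follows.

By (6), $J(W)-\frac c2\|W\|^2$ is Lipschitz, so $J$ has a global minimizer $W$. Take $y$ and $V$ as above. With $y$ held fixed, $W$ minimizes the braces, which gives $cw_i=\mathrm E[xy_i]$. Thus $(W,V)$ with output $y$ is stationary. □

At a stationary point put $b_i=\mathrm E[xy_i]=cw_i$ and $q_i=\mathrm E[y_i^2]$. For a survivor, $\rho_i=|b_i|^2/q_i$ is the input variance explained by its output.

**Lemma 2.** At a stationary point, every survivor has $\rho_i\ge\theta$, and every other neuron has output zero. Moreover, $N\le\operatorname{tr}\Sigma/\theta$.

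*Proof:* Apply $S^{-1}$ to (4), multiply by $y_i$ and average. The lateral terms vanish, leaving $\mathrm E[y_iS^{-1}(y_i)]=|b_i|^2/c$. By (3), $|b_i|^2\ge\theta q_i$, which gives the first two claims. Bessel's inequality gives $\sum\rho_i\le\operatorname{tr}\Sigma$. □

So $N$ is bounded independently of $m$, though this bound is exponential in $R$ as $\theta\to0$. To improve it we rescale the energy to $\mathcal E=\operatorname{tr}\Sigma+2cJ$. At a stationary point,

$$\mathcal E=\operatorname{tr}\Sigma-\sum_i|b_i|^2+2c\sum_i\mathrm E\Phi(y_i). \tag{7}$$

A *white code* of length $L$ is an uncorrelated random vector $\sigma\in\{-1,1\}^L$, jointly distributed with $x$. Its *error* is

$$\min_{b_1,\dots,b_L}\mathrm E\Big|x-\sum_j\sigma_jb_j\Big|^2=\operatorname{tr}\Sigma-\sum_j|\mathrm E[x\sigma_j]|^2.$$

Suppose a white code has length $L\le m$ and error $D$. Using $y=(\sigma,0)$ and $cw_i=\mathrm E[xy_i]$ in (6) shows that every ground state satisfies

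$$\mathcal E\le D+\kappa\theta L. \tag{8}$$

Conversely, a stationary point of low energy yields a good white code. Let $k$ be the number of eigenvalues larger than $\theta/2$. Write $x=x'+x''$, where $x'$ is the projection on the first $k$ eigenvectors, and split other vectors in the same way. Put $\Lambda=\mathrm E|x''|^2$.

**Lemma 3.** Suppose a stationary point has $\mathcal E\le\Lambda+\theta T$, where $T\ge k\ge1$. Its survivors can be divided into $N_1$ *strong* and $N_2$ *weak* neurons with the following properties. There is a white code $\sigma$, indexed by the strong neurons, with $\mathrm E[x\sigma_i]=b_i$ and

$$\mathrm E\Big|x'-\sum_{\rm strong}\sigma_ib_i'\Big|^2\le4\theta T(T/k)^{1/\alpha}. \tag{9}$$

With $g=\theta^{-1}\sum_{\rm strong}|b_i''|^2$ and a constant $C$ depending only on $S$,

$$\kappa N_1+\tfrac12N_2\le T+g+Ck. \tag{10}$$

*Proof:* For each survivor put $\rho_i'=|b_i'|^2/q_i$, $\rho_i''=|b_i''|^2/q_i$ and

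$$s_i=(1-q_i)\rho_i+2c\,\mathrm E\Phi(y_i).$$

Lemma 2 and (3) give $s_i\ge\theta$, and the Cauchy–Schwarz inequality gives $\rho_i''\le\theta/2$. By Bessel's inequality, $d=\mathrm E|x'|^2-\sum\rho_i'\ge0$. Equation (7) becomes

$$d+\sum_i(s_i-\rho_i'')=\mathcal E-\Lambda\le\theta T. \tag{11}$$

Since $s_i-\rho_i''\ge s_i/2$, we get $d+\sum s_i\le2\theta T$ and $N\le2T$.

Let $K=(T/k)^{1/\alpha}$, and call a survivor strong if $\rho_i\ge\theta K$. Given $(x,y)$, draw independent signs $\sigma_i$ with means $y_i$ for the strong neurons. They form a white code with $\mathrm E[x\sigma_i]=b_i$. The left side of (9) equals

$$d+\sum_{\rm strong}(1-q_i)\rho_i'+\sum_{\rm weak}\rho_i'\le2\theta T+2\theta TK,$$

which proves (9).

Next, $\sum_{\rm strong}(1-q_i)\le2T/K$. By concavity,

$$\sum_{\rm strong}\mathrm E(1-y_i^2)^\alpha\le(2T)^{1-\alpha}(2T/K)^\alpha=2k.$$

In (11), a weak neuron contributes at least $\theta/2$, and a strong neuron at least $2c\,\mathrm E\Phi(y_i)-|b_i''|^2$. The last inequality in (3) now gives (10). □

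## 4 Accuracy of White Codes

Let $D_L$ be the least error of a white code of length $L$. It is nonincreasing in $L$, since an independent fair sign can always be appended. Define

$$\ell_n=n\,(\mathrm E|u_1|)^2,$$

where $u$ is uniform on the unit sphere of $\mathbb R^n$. We use the tail condition

$$\Pr\big(|\Sigma^{-1/2}x|>t\big)\le Ce^{-\beta t^2/2}\qquad(t\ge0). \tag{12}$$

Bounded inputs satisfy it for every $\beta$, and Gaussian inputs for every $\beta<1$.

**Theorem 1.** Let $x$ have a bounded density. The following hold for all large $L$, with constants independent of $L$.

1. $D_L\ge4^{-L/n}/C$.
2. If $x$ is Gaussian, then $D_L\ge e^{-\ell_nL/2-C\sqrt L}$.
3. If (12) holds with $\beta>0$, and $0<\ell<\ell_n$, then $D_L\le L^C\big(4^{-L/n}+e^{-\beta\ell L/2}\big)$.

In particular, for Gaussian inputs $-L^{-1}\ln D_L\to\min\{2\ln2/n,\ \ell_n/2\}$.

An invertible linear map changes errors by bounded factors, so in this section we take $\Sigma=I$. Part 3 needs two lemmas. The first constructs vectors whose signed sums are dense and evenly spread. The second describes the signs, given their sum. A separation argument then makes the signs exactly uncorrelated.

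The covering step in the first lemma adapts an argument of Erdős and Rényi [4]. Fourier analysis of random signed sums is used in [2, 7].

**Lemma 4.** Let $0<\ell<\ell_n$ and $K>0$. For all large $M$ there are vectors $b_1,\dots,b_L$ with

$$M\le L\le M+C\ln M,\qquad\sum_jb_jb_j^T=I,\qquad|b_j|^2\le C_0/M,$$

where $C_0$ depends only on $n$ and $\ell$, that have two further properties.

(a) The set $\mathcal Z$ of all signed sums $\sum\pm b_j$ satisfies

$$\operatorname{dist}(z,\mathcal Z)\le M^C\,2^{-(M-|z|^2/\ell)/n}\qquad\text{whenever }|z|^2\le\ell M.$$

(b) For $\eta=M^C2^{-M/n}$, with a suitable $C$, and every set $P$ of at most 8 indices,

$$\int_{|t|\ge\ln M}\ \prod_{j\notin P}\Big(\cos^2(t^Tb_j)+\frac{K\ln M}M\Big)\,\frac{dt}{(1+\eta|t|)^{2n}}\le M^{-10}.$$

*Proof:* Fix $\ell<\ell'<\ell''<\ell_n$ and a small $\epsilon>0$. By approximating the uniform distribution on the sphere of radius $\sqrt n$, choose a finite list of vectors $\omega$ on it with two properties. The average of $\omega\omega^T$ is within $\epsilon$ of $I$, and the average of $|u^T\omega|$ exceeds $\sqrt{\ell_n}-\epsilon$ for all unit vectors $u$. Repeat the list periodically as $\omega_1,\omega_2,\dots$.

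Put $\Delta=\epsilon M^{-5/2}$. We use three kinds of vectors, all random choices being independent.

- The *main* vectors $b_j$, $j\le M$, are uniform on the cubes of side $\epsilon/\sqrt M$ centered at $\omega_j/\sqrt M$. Divide these cubes into subcubes of side $\Delta$, and let $\bar b_j$ be the center of the subcube containing $b_j$.
- There are $\lceil2\log_2M\rceil$ *filling* vectors, uniform on $[0,\Delta]^n$.
- The *digit* vectors are $2^l\Delta e_i$ for $i\le n$ and $0\le l<l_0$. Here $l_0$ is the least integer with $2^{l_0}\Delta\ge C_1/\sqrt M$, and $C_1$ is chosen below. Their signed sums include every point of $\Delta(1,\dots,1)+2\Delta\mathbb Z^n$ of length less than $C_1/\sqrt M$.

*Step 1: many sums lie near each target.* Condition on the centers $\bar b_j$. For small $\epsilon$ and large $M$, we have $\sum|u^T\bar b_j|\ge\sqrt{\ell''M}$ for all unit $u$. So the convex set $\{\sum\mu_j\bar b_j:|\mu_j|\le1\}$ contains the ball of that radius. Any $z$ with $|z|^2\le\ell'M$ can thus be written as

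$$z=\sum_j\mu_j\bar b_j,\qquad|\mu_j|\le\mu:=|z|/\sqrt{\ell''M}\le\sqrt{\ell'/\ell''}<1.$$

Draw independent signs $\sigma_j$ with means $\mu_j$, and put $X_j=\sqrt M(\sigma_j-\mu_j)\bar b_j$. These vectors are bounded and centered. A sum of $i\ge C$ consecutive ones has covariance between $iI/C$ and $CiI$.

Suppose that $|\sum_{j>i}X_j|\le\sqrt i$ and that $i$ exceeds a suitable constant. By the multivariate Berry–Esseen theorem, the same inequality holds with $\lfloor i/2\rfloor$ in place of $i$, with conditional probability at least $1/C$. Start at $i=M$ and halve until $i$ is bounded. This gives

$$\Pr\Big(\Big|\sum_j\sigma_j\bar b_j-z\Big|\le C/\sqrt M\Big)\ge M^{-C}. \tag{13}$$

Let $\pi(\sigma)$ be the probability of the sign vector $\sigma$. Then $-\log_2\pi(\sigma)$ is a sum of $M$ independent terms, each with range at most $C\mu$. Each term has mean at least $1-\mu^2$, since a sign with mean $\mu_j$ has entropy at least $1-\mu_j^2$ bits. By Hoeffding's inequality,

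$$-\log_2\pi(\sigma)\ge M(1-\mu^2)-C\mu\sqrt{M\ln M}\ge M-|z|^2/\ell'-C\ln M,$$

except with probability at most half the bound in (13). So the event in (13) contains a set $\mathcal T_z$ of at least $M^{-C}2^{M-|z|^2/\ell'}$ sign vectors. This set depends only on $z$ and the centers.

*Step 2: these sums cover a torus.* Give $\mathbb R^n/2\Delta\mathbb Z^n$ total measure one. Put $Y=M^{n+1}$ and $\nu=\min\{1,2Y^2/|\mathcal T_z|\}$. Around each sum $\sum_{j\le M}\sigma_jb_j$ with $\sigma\in\mathcal T_z$, place a cube of measure $\nu$.

Given the centers, each $2b_j$ is uniform on the torus. Hence so is the difference between the sums of any two distinct sign vectors. The events that the various cubes cover a random point are therefore pairwise independent. By Chebyshev's inequality, the measure $\psi$ of the uncovered set has expectation at most $1/(2Y^2)$. Thus $Y\psi\le1/2$, except with probability at most $1/Y$.

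Allowing both signs of a filling vector $b$ replaces the uncovered set $\mathcal O$ by $(\mathcal O+b)\cap(\mathcal O-b)$, whose expected measure is $\psi^2$. So the new value of $Y\psi$ is at most the square of the old one, except with probability at most $1/Y$. After all filling vectors have been used, $\psi\le2^{-M^2}<\nu$. Every cube of measure $\nu$ then meets the covered set. Consequently, every point of the torus lies within $2\sqrt n\,\Delta\nu^{1/n}$ of one of the sums obtained.

With probability tending to one, this holds simultaneously for the $O(M^n)$ points $z$ of an $M^{-1/2}$-net of the ball $|z|^2\le\ell'M$. In $\mathbb R^n$, all sums used for $z$ lie within $C/\sqrt M$ of $z$.

Given a target within $M^{-1/2}$ of $z$, approximate the target minus $\Delta(1,\dots,1)$ on the torus. To lift this approximation to the target in $\mathbb R^n$, we must add a point of $\Delta(1,\dots,1)+2\Delta\mathbb Z^n$ of length at most $C/\sqrt M$. The digit vectors supply it if $C_1$ is large enough. This proves (a) with $\ell'$ in place of $\ell$.

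*Step 3: the integral.* Put $\xi=\epsilon\max_i|t_i|/\sqrt M$. A main vector satisfies $\mathrm E\cos^2(t^Tb_j)\le\frac12(1+|\sin\xi|/\xi)$. The product in (b) therefore has expectation at most

$$M^{3K}\Big(\frac{1+|\sin\xi|/\xi}2\Big)^{M-8}.$$

The second factor is at most $e^{-|t|^2/C}$ for $\xi\le1$, at most $0.93^{M-8}$ for $1\le\xi\le M$, and at most $C2^{-M}$ for $\xi\ge M$.

Integrate over $|t|\ge\frac12\ln M$. The first two ranges contribute less than any fixed power of $1/M$, and the third at most $CM^{3K}2^{-M}\eta^{-n}$. If the exponent in $\eta$ is large enough, the total is at most $M^{-20}$. By Markov's inequality, with probability tending to one all $O(M^8)$ integrals are at most $M^{-11}$.

*Step 4: normalization.* Fix an outcome for which steps 2 and 3 succeed. The matrix $G=\sum b_jb_j^T$ equals $I+O(\epsilon)+o(1)$. Replace every $b_j$ by $G^{-1/2}b_j$. For small $\epsilon$ we have $|G^{1/2}z|^2/\ell'\le|z|^2/\ell$, which gives (a). A change of variables gives (b). □

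Fix $K_1>0$, let $\mathcal B=\{z:|z|^2\le K_1\ln M\}$, and take the vectors of lemma 4 with $K=2C_0K_1$. Let $B$ be the matrix with rows $b_j^T$.

Write $\mathrm E_0$ for expectation when $\sigma$ is uniform on $\{-1,1\}^L$, and put $X=B^T\sigma+\eta Z$. Here $Z$ is independent of $\sigma$ and has a smooth density supported in the unit ball. Let $p$ be the density of $X$. For a function $F$ of the signs, let

$$p_F(z)=p(z)\,\mathrm E_0[F\mid X=z].$$

With $\gamma$ the standard Gaussian density, associate to $F=\sum_PF_P\prod_{j\in P}\sigma_j$ the polynomial

$$h_F=\gamma^{-1}\sum_PF_P\prod_{j\in P}(-b_j^T\nabla)\,\gamma.$$

We have $\int h_F\gamma=\mathrm E_0F$. If $F$ has degree at most 8, the coefficients of $h_F$ are bounded by $C(\mathrm E_0F^2)^{1/2}$. This follows from the Cauchy–Schwarz inequality and $\sum|b_j|^2=n$. Below, $\tilde O$ hides powers of $\ln M$.

**Lemma 5.** Uniformly over all $F$ of degree at most 8,

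$$\int_{\mathcal B}(p_F/\gamma-h_F)^2\,dz=\tilde O(M^{-2})\,\mathrm E_0F^2.$$

*Proof:* First let $F=\prod_{j\in P}\sigma_j$. Fix $z_0\in\mathcal B$ and put $\zeta=t-\mathrm iz_0$. The Fourier transforms of $e^{z_0^Tz}p_F(z)$ and $e^{z_0^Tz}\gamma(z)h_F(z)$ are

$$\mathrm E[e^{\mathrm i\eta\zeta^TZ}]\prod_{j\in P}\mathrm i\sin(\zeta^Tb_j)\prod_{j\notin P}\cos(\zeta^Tb_j)
\qquad\text{and}\qquad
e^{-\zeta^T\zeta/2}\prod_{j\in P}\mathrm i\zeta^Tb_j.$$

For $|t|\le\ln M$, Taylor expansion and $B^TB=I$ show that the first is $1+\tilde O(1/M)$ times the second. The second has modulus $e^{(|z_0|^2-|t|^2)/2}\,\tilde O(M^{-|P|/2})$.

On $|t|>\ln M$, the second transform has $L^2$ norm smaller than any fixed power of $1/M$. In the first, the sines are bounded and the expectation has modulus at most $C(1+\eta|t|)^{-n}$. Also,

$$|\cos(\zeta^Tb_j)|^2=\cos^2(t^Tb_j)+\sinh^2(z_0^Tb_j)\le\cos^2(t^Tb_j)+K\ln M/M.$$

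Lemma 4(b) and Plancherel's theorem now give

$$\int e^{2z_0^Tz-|z_0|^2}(p_F-\gamma h_F)^2\,dz=\tilde O(M^{-2-|P|}).$$

On the unit ball around $z_0$, the weight in this integral is at least $\gamma^{-2}/C$. Such balls, $\tilde O(1)$ in number, cover $\mathcal B$. So for this $F$ the integral in the lemma is $\tilde O(M^{-2-|P|})$.

These bounds sum to $\tilde O(M^{-2})$ over all $P$ with $|P|\le8$. The general case follows by the Cauchy–Schwarz inequality, since $\sum F_P^2=\mathrm E_0F^2$. □

*Proof of theorem 1:* Any $2^L$ balls of radius $2^{-L/n}/C$ carry probability at most $1/2$, because the density is bounded. This proves part 1.

For part 2, take a white code and put $b_j=\mathrm E[x\sigma_j]$, so that $\sum|b_j|^2\le n$. The direction $u=x/|x|$ is uniform and independent of $|x|$. We have

$$\Big|x-\sum\sigma_jb_j\Big|\ge|x|-\sum|u^Tb_j|,\qquad
\mathrm E\sum|u^Tb_j|=\sqrt{\ell_n/n}\,\sum|b_j|\le\sqrt{\ell_nL}.$$

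By Jensen's inequality the error is at least $\mathrm E(|x|-\sqrt{\ell_nL})_+^2\ge\Pr(x_1\ge\sqrt{\ell_nL}+1)$. This gives part 2.

For part 3, take $K_1=5/\beta$ and $B$ as above. All estimates below are uniform in the auxiliary matrices that occur.

*Approximation.* Let $\tilde x=(I+A_0)x$ with $\|A_0\|\le1/M$. Then

$$\mathrm E\operatorname{dist}(\tilde x,\mathcal Z)^2+\eta^2\le D:=M^C\big(4^{-M/n}+e^{-\beta\ell M/2}\big). \tag{14}$$

Indeed, within $|\tilde x|^2\le\ell M$, the shell $i\le|\tilde x|^2<i+1$ contributes at most $M^Ce^{-\beta i/2}4^{-(M-i/\ell)/n}$, by (12) and lemma 4(a). The logarithm of this bound is affine in $i$, so the bound is largest at $i=0$ or $i=\ell M$. For $|\tilde x|^2>\ell M$, use (12) and $\operatorname{dist}(\tilde x,\mathcal Z)\le|\tilde x|+1$.

*Separation.* Consider all joint laws of $(x,\sigma)$ with $\mathrm E|x-B^T\sigma|^2\le16nD$. Their matrices $\mathrm E[\sigma\sigma^T]-I$ form a compact convex set. We must show that it contains zero. By the separation theorem, it suffices to find, for each symmetric $U_0$ with zero diagonal, one such law with $\mathrm E[\sigma^TU_0\sigma]\ge0$.

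Project $U_0$ orthogonally on the space of off-diagonal parts of matrices $BAB^T$ with $A$ symmetric. The remainder $U$ has zero diagonal and satisfies $B^TUB=0$. Writing $\hat x=B^T\sigma$ and $Q(\sigma)=\sigma^TU\sigma$, we obtain, for some symmetric $A$,

$$\sigma^TU_0\sigma=(\hat x^TA\hat x-\operatorname{tr}A)+Q(\sigma). \tag{15}$$

We make both terms nonnegative in expectation. The first is handled by stretching the target slightly, and the second by choosing among nearby sums.

Let $\chi=3\sqrt{nD}$, which is below $1/M$ for large $M$. Put $\tilde x=(I+\chi A/\|A\|)x$, or $\tilde x=x$ if $A=0$. Let $\sigma(z)$ maximize $Q$ among the sign vectors with

$$|B^T\sigma-z|\le\max\{\eta,\operatorname{dist}(z,\mathcal Z)\},$$

and take $\sigma=\sigma(\tilde x)$. By (14), $\mathrm E|\hat x-\tilde x|^2\le D$. Hence $\mathrm E|x-\hat x|^2\le(\chi+\sqrt D)^2\le16nD$. Furthermore,

$$\mathrm E[\tilde x^TA\tilde x]-\operatorname{tr}A\ge\chi\|A\|,\qquad
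\big|\mathrm E[\hat x^TA\hat x-\tilde x^TA\tilde x]\big|\le3\sqrt{nD}\,\|A\|.$$

So the first term of (15) has nonnegative expectation.

*The second term.* We may assume $Q\ne0$ and scale it so that $\mathrm E_0Q^2=1$. Then $|Q|\le L$. The relation $B^TUB=0$ gives

$$h_Q(z)=\operatorname{tr}\big[B^TUB(zz^T-I)\big]=0.$$

Let $f$ be the density of $\tilde x$, which is uniformly bounded, and put $\mathcal G=\{z\in\mathcal B:|p/\gamma-1|\le1/2\}$. Lemma 5 for $F=1$, together with (12), gives

$$\Pr(\tilde x\notin\mathcal G)=\tilde O(M^{-2}). \tag{16}$$

Define a positive measure on sign vectors by $\langle F\rangle=\int_{\mathcal G}f\,p_F/p$. Lemma 5 for $F=Q$ gives $\int_{\mathcal G}f\,|p_Q|/p=o(1)$.

Bonami's inequality [11] states that $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ for a polynomial of degree $d$ in uniform signs and $q\ge2$. So $\mathrm E_0Q^4$ and $\mathrm E_0Q^8$ are bounded, and so are the coefficients of $h_{Q^2}$ and $h_{Q^4}$. Since $p_{Q^2}\ge0$, lemma 5 and (16) yield

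$$\langle Q^2\rangle\ge\tfrac23\,\mathrm E|h_{Q^2}(x)|-o(1),\qquad
\langle Q^4\rangle\le2\,\mathrm E|h_{Q^4}(x)|+o(1)\le C.$$

Because $x$ has a density, $h\mapsto\mathrm E|h(x)|$ is a norm on the finite-dimensional space of polynomials of degree at most 4. As $\int h_{Q^2}\gamma=1$, it follows that $\langle Q^2\rangle\ge1/C$.

Hölder's inequality, $\langle Q^2\rangle\le\langle|Q|\rangle^{2/3}\langle Q^4\rangle^{1/3}$, then gives $\langle|Q|\rangle\ge1/C$. Since $\langle Q\rangle=o(1)$, the positive part of $Q$ satisfies $\langle Q_+\rangle\ge1/C$.

For $z\in\mathcal G$, the quotient $p_F(z)/p(z)$ averages $F$ over sign vectors whose sums lie within $\eta$ of $z$. Thus $Q(\sigma(z))$ is always at least $p_Q/p$, and it is at least $p_{Q_+}/p$ when it is nonnegative. In either case it is at least $(p_{Q_+}-|p_Q|)/p$. Using (16),

$$\mathrm E\,Q(\sigma(\tilde x))\ge\langle Q_+\rangle-o(1)-L\cdot\tilde O(M^{-2})>0$$

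for large $M$.

We have found a white code of length at most $M+C\ln M$ and error at most $16nD$. For a prescribed large length $L$, take $M=L-\lceil C\ln L\rceil$ and use the monotonicity of $D_L$. □

## 5 The Number of Surviving Neurons

Put $\beta_n=4\ln2/(n\ell_n)$. For $n=1,2,3,4$ the values of $\mathrm E|u_1|$ are $1$, $2/\pi$, $1/2$ and $4/(3\pi)$. Therefore

$$\beta_1=4\ln2\approx2.77,\quad\beta_2=\tfrac{\pi^2}4\ln2\approx1.71,\quad\beta_3=\tfrac{16}9\ln2\approx1.23,\quad\beta_4=\tfrac{9\pi^2}{64}\ln2\approx0.96.$$

Writing a standard Gaussian vector as length times direction gives $\ell_n\ge2/\pi$. So $\beta_n<1$ for all $n\ge5$ as well.

**Theorem 2.** Fix a sigmoid satisfying C1–C3 and an input with a bounded density. Let $c\to0$, and let the network of section 2 have $m\ge3R$ neurons. The following hold uniformly over $m$ and over all ground states.

1. If (12) holds for some $\beta>\beta_n$, then $N=R+O(\log R)$. This covers bounded inputs in every dimension and Gaussian inputs with $n\ge4$.
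2. If the input is Gaussian and $n\le3$, then $N/R\to\beta_n$.

*Proof:* Let $L(\varepsilon)$ be the least length of a white code with error at most $\varepsilon$. By theorem 1, as $\varepsilon\to0$,

$$L(\varepsilon)=\tfrac n2\log_2\tfrac1\varepsilon+O(\log\log\tfrac1\varepsilon)\ \text{ in case 1},\qquad
L(\varepsilon)=(\beta_n+o(1))\,\tfrac n2\log_2\tfrac1\varepsilon\ \text{ in case 2}.$$

For small $c$ we have $R=\frac n2\log_2(1/\theta)+O(1)$ and $L(\theta)\le m$. Also $k=n$, so $\Lambda=g=0$. By (8), lemma 3 applies with $T=\kappa L(\theta)+1$.

Inequality (9) gives $N_1\ge L(\theta R^C)$. Inequality (10) then gives

$$N_1\le L(\theta)+C,\qquad N_2\le2\kappa\big(L(\theta)-L(\theta R^C)\big)+C.$$

The difference $L(\theta)-L(\theta R^C)$ is $O(\log R)$ in case 1 and $o(R)$ in case 2. □

The constants in theorem 2 depend on the input. For Gaussian inputs this dependence can be made explicit. The next bound holds for every threshold, and allows any number of components of variance at most $\theta/2$.

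**Theorem 3.** For each sigmoid satisfying C1–C3 there is a constant $C$ with the following property. Let the input be Gaussian, of any dimension and covariance, and let $c>0$. Suppose that exactly $k\ge1$ eigenvalues exceed $\theta/2$, and put

$$\Gamma=r_1+k\log_2(2+R/k).$$

If $m\ge R+C\Gamma$, then every ground state satisfies $|N-R|\le C\Gamma$.

*Proof:* By theorem 1, for every $r\ge0$ the standard Gaussian in $\mathbb R^4$ has a white code of length at most $4r+C\log_2(2+r)$ and error at most $4^{-r}$. Multiplying input and code by a common fair sign, we may assume that the code has mean zero.

Divide the first $k$ principal components into consecutive blocks of four, completing the last block with independent dummy Gaussians. Code the standardized blocks independently, using $r=r_j$ for the block that starts at index $j$. Together these codes form a white code, in which each block has error at most $\lambda_j4^{-r_j}\le\theta$.

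As the $r_j$ are nonincreasing, the sum of $4r_j$ over the starting indices is at most $R+3r_1$. By concavity of the logarithm, the total length is at most $R+C\Gamma$. By (8), lemma 3 applies with $T=\kappa R+C\Gamma$. Note that $T/k\le C(2+R/k)$.

Let $d_j\le\lambda_j$ be the error, in the $j$th principal component, of the code provided by that lemma. The Gaussian rate–distortion bound [3] gives

$$N_1\ge\sum_{j\le n}\tfrac12\log_2(\lambda_j/d_j).$$

By (9) and concavity, the terms with $j\le k$ sum to at least

$$R-\tfrac k2-\tfrac k2\log_2\big(4(T/k)^{1+1/\alpha}\big)\ge R-C\Gamma.$$

A term with $j>k$ is at least $(\lambda_j-d_j)/(2\lambda_j\ln2)\ge(\lambda_j-d_j)/\theta$, and these last quantities sum to $g$. Thus

$$N_1\ge R+g-C\Gamma.$$

Using this to eliminate $g$ from (10) gives $(\kappa-1)(N_1-R)+N_2/2\le C\Gamma$. Since $\kappa>1$ and $N_1-R\ge-C\Gamma$, both $|N_1-R|$ and $N_2$ are at most $C\Gamma$. □

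For example, if the $k$ components carry $r\ge1$ bits each, then $N/R=1+O\big(1/k+\log(2+r)/r\big)$. If $k=0$, then $N=0$ by lemma 2, because $\rho_i\le\lambda_1$.

The lower bound on $N$ has a local counterpart that applies to every stationary point.

**Proposition 1.** Fix a sigmoid satisfying C1–C3 and an input with a bounded density. There is a constant $C$ with the following property. At any stationary point with $N<m$ and $N\le R-C\log_2(2+R)$, the energy $J(W)$ can be lowered by giving one silent neuron a weight vector of length at most $C(N+1)2^{N/n}$.

*Proof:* Round the outputs of all survivors to signs $\sigma_i$, as in lemma 3. This raises the expression in (6) by at most $N\Phi(1)$.

By the volume argument for theorem 1, part 1, some coordinate $x_j$ has $L^1$ distance $d\ge2^{-N/n}/C$ from the span of the $\sigma_i$. The Hahn–Banach theorem provides a random variable $y_0\in[-1,1]$ with $\mathrm E[y_0\sigma_i]=0$ and $\mathrm E[y_0x_j]=d$.

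Give a silent neuron the weight vector $te_j$, where $t=2(N+1)\Phi(1)/d$, and use $y_0$ as its output in (6). The change in $J(W)$ is at most

$$\tfrac c2t^2-td+(N+1)\Phi(1)=\tfrac t2(ct-d).$$

This is negative when $\kappa\theta(N+1)<d^2$. For large $C$ the hypothesis on $N$ forces $\theta<\lambda_n$, so that $\theta=(\det\Sigma)^{1/n}4^{-R/n}$, and the required inequality follows. □

For comparison, lemma 2 shows that a survivor with $q_i\ge1/2$ has a weight vector of length at least $2^{R/n}/C$. A stationary point with substantially fewer than $R$ survivors can therefore be improved by a much smaller change.

## 6 Discussion

The threshold found in [13] for one neuron acts as a resolution for the network. Each survivor adds a cost of order $\theta$ or more to the rescaled energy, and survivors that explain much variance are nearly binary. A ground state is therefore close to a shortest white code for the input at that resolution. Theorem 1 shows that, for sufficiently light tails, uncorrelated bits and linear decoding lengthen the code only by a logarithmic term. The shape of the sigmoid, apart from its slope at the origin, drops out of the leading term.

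The exception in low dimensions has a simple cause. For a standardized input, the least-squares decoder of $L$ uncorrelated signs reaches no farther than $\sqrt{\ell_nL}$, on average over directions. A Gaussian input exceeds this distance with probability about $e^{-\ell_nL/2}$. For $n\le3$ these rare inputs cause more error than the spacing of the code points does, and the network keeps additional neurons to represent them.

The results rest on two idealizations: the outputs globally minimize the Hopfield energy, and the weights are at a ground state. The second can be relaxed somewhat. An excess $s$ in $J$ only adds $2as$ to $T$ in lemma 3, so theorem 2 also holds at stationary points within $O(\log R)$ of the least energy. Whether rule (5), with or without noise, reaches such points in a reasonable time remains open.
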